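# Referenced Vertex Ordering and the $2^n$ Barrier: A Lower Bound under SETH for Large $U-L$, and a Faster Algorithm for Bounded $U-L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem MIN REVORDER asks for a vertex order of a graph in which every non-initial vertex has at least $L$ earlier neighbors, and as few as possible have fewer than $U$. Dynamic programming solves it in time $O^*(2^n)$ on $n$ vertices. Omer and Mucherino designed a branch-and-bound algorithm for it and observed that instances get harder as the gap $U-L$ grows. We show that, under the Strong Exponential Time Hypothesis (SETH), this gap decides whether the base 2 can be improved. Assuming SETH, for every $\varepsilon>0$ there is $g$ such that no algorithm runs in time $O^*(2^{(1-\varepsilon)n})$, for any fixed $L$ and $U\ge L+g$. Unconditionally, for every $g$ there is $\varepsilon>0$ such that this running time is achieved on all instances with $U-L\le g$, however large $L$ is. The lower bound extends to target set selection, which answers a question of Bliznets and Sagunov under SETH, and to maximum induced $d$-degenerate subgraphs for large fixed $d$.

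**Key words.** Vertex ordering, Exact exponential algorithms, Strong Exponential Time Hypothesis, Target set selection, Distance geometry.

## 1. Introduction

Consider a company that teaches a new tool to its employees, one at a time. An employee can start once $L$ of her close colleagues know the tool. If $U$ of them know it, she learns from them at no cost, and otherwise an instructor must be hired. The cheapest schedule can be found by tabulating the cost of every possible set of trained employees, but this table doubles with each new employee.

Consider now a planner who wants to avoid most of the table. She trains at once anyone who can learn for free, discards dominated schedules, and computes bounds. Can these rules, or any others, replace the doubling by a smaller factor in the worst case? We will see that the answer depends on the difference $U-L$.

### 1.1. Definitions and notation

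Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. We write $\mathcal N(v)$ for the neighborhood of $v$, $\deg(v,A)=|\mathcal N(v)\cap A|$, and $[\![a,b]\!]=\{a,\dots,b\}$. The *references* of $v$ in a vertex order are the neighbors that precede it.

**Definition 1.1** (MIN REVORDER [12]). An instance consists of $G$, integers $0\le L\le U$, and an explicit list $\mathcal S$ of *initial sets*, each with at least $L$ vertices. An order $\sigma$ is *referenced* if it starts with some $S\in\mathcal S$ and every vertex outside $S$ has at least $L$ references. Such a vertex is *partially-referenced* if it has fewer than $U$ references, and *fully-referenced* otherwise. The goal is to find a referenced order that minimizes the number $\Delta(\sigma)$ of partially-referenced vertices.

We call $U-L$ the *gap*. The notation $O^*$ hides factors polynomial in the input size. Our lower bounds use the following hypothesis [6, 7].

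**Definition 1.2** (SETH). For every $\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O^*(2^{(1-\varepsilon)N})$.

Our reductions are deterministic, so the randomized form of SETH gives the same bounds against randomized algorithms.

### 1.2. State of the art and contributions

Integer and constraint programming methods for $U=L+1$ were developed in [9, 10], and **NP**-hardness was studied in [11]. Omer and Mucherino [12] introduced the general problem and solved it by a branch-and-bound algorithm that uses propagation, dominance and symmetry breaking. Their experiments with gaps 1, 2 and 3 show a marked increase in difficulty. In the worst case, the usual dynamic program over vertex subsets [3] takes time $O^*(2^n)$. We know of no published algorithm with a smaller base for $1\le L<U$.

More is known for $L=0$, where the problem becomes target set selection. Bliznets and Sagunov [2] obtained a base below 2 when the thresholds are bounded by a constant, and asked whether this is possible in general. Pilipczuk and Pilipczuk [13] obtained a base $2-\varepsilon_d$, with randomization, for finding a maximum induced $d$-degenerate subgraph. The closest lower bound we know is due to Lampis [8]. It concerns the exponent of $n^k$ for deleting $k$ vertices to reach a given degeneracy, and it does not determine the base as a function of $n$.

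We prove two complementary results.

- **Large gaps (Theorem 3.1).** Assume SETH. For every $\varepsilon>0$ there is $g$ such that, for any fixed $L$ and $U\ge L+g$, MIN REVORDER cannot be solved in time $O^*(2^{(1-\varepsilon)n})$.
- **Bounded gaps (Theorem 4.1).** For every $g$ there is $\varepsilon>0$ such that all instances with $U-L\le g$ can be solved deterministically in time $O^*(2^{(1-\varepsilon)n})$. Here $L$ is part of the input.

Under SETH, a set of pairs $(L,U)$ therefore admits a common base below 2 if and only if $U-L$ is bounded on that set.

The difficulty in the lower bound is the number of vertices. A formula with $N$ variables must be encoded with only $(1+\delta)N$ vertices, without weights or parallel edges, although it has many more than $N$ clauses. We show how a single vertex can check an arbitrary constraint on many variables through its position in the order. The difficulty in the algorithm is that thresholds are unbounded, so that the relative order of a small linear number of vertices matters. We show that only a small part of this order has to be guessed.

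Section 2 describes the problems to which the results apply. Section 3 proves the lower bounds, and Section 4 develops the algorithm.

## 2. Applications and related problems

### 2.1. Discretization orders

In distance geometry in dimension $K$, one takes $L=K$ and $U=K+1$, and the initial sets are the $K$-cliques. This is the problem MIN DOUBLE [9, 10]. Its gap is 1, and there are at most $n^K$ initial sets. Theorem 4.1 thus solves it in time $O^*(c^n)$ for every fixed $K$, with one constant $c<2$ for all dimensions.

### 2.2. Influence propagation

In the interdiction game of [12], the attacker solves MIN REVORDER with arbitrary $L$ and $U$. The underlying propagation model is the following. Given thresholds $t:V\to\mathbb N$, a set $P$ is a *target set* if some order starts with $P$ and gives every other vertex $v$ at least $t(v)$ references. Finding a smallest target set is called *perfect target set selection* in [2]. Under SETH, Theorem 3.1 answers the question of [2] negatively.

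### 2.3. Degenerate subgraphs

A graph is *$d$-degenerate* if its vertices can be removed one at a time, each having at most $d$ remaining neighbors when it is removed. Theorem 3.2 shows that, under randomized SETH, the saving $\varepsilon_d$ of [13] must tend to 0, whatever algorithm is used.

## 3. A lower bound for large gaps

We first reduce satisfiability to an intermediate object, in which only designated vertices may be selected and the unselected ones are inert. We then enforce these two rules in an ordinary graph.

### 3.1. Preliminary definitions

**Definition 3.1** (Testers). A *tester* consists of:

- a simple graph on a disjoint union $X\cup C$, where $X$ is an independent set;
- a threshold $t(c)\in\mathbb N$ for every $c\in C$;
- a partition $\mathcal B$ of $X$ into *blocks*, with a *quota* $\kappa_B\in[\![0,|B|]\!]$ for each block $B$.

We write $\kappa=\sum_B\kappa_B$. A set $P\subseteq X$ *passes* the tester if $C$ can be ordered so that every $c\in C$ has at least $t(c)$ neighbors that are in $P$ or precede it.

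We use the sparsification lemma in the following form.

**Lemma 3.1** ([7], see also [6]). *For every $k$ and $\beta>0$ there is an integer $\omega$ with the following property. A $k$-CNF formula with $N$ variables can be rewritten, in time $O^*(2^{\beta N})$, as a disjunction of at most $2^{\beta N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\omega$ clauses.*

### 3.2. Checking many clauses with one vertex

The construction has two ingredients. The first simulates edge weights. If the number of true variables on a line through $v$ is known, then counting the true variables on the rest of the line reveals $v$. This is the idea of Berkowitz's pseudo-complements [1]. Using $2^j$ lines of a grid gives $v$ the weight $-2^j$.

The second ingredient forces a group of vertices to have a prescribed histogram of positions. It is a bipartite version of the staircase condition on cliques in the procedure `maxfull` of [12, Section 3.2]. Blocks with a prescribed number of selected elements also appear in the reductions of [4].

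**Proposition 3.1.** *For every $k$ and $\delta>0$ there is a constant $D$ with the following property. From a $k$-CNF formula $\varphi$ with $N$ variables, one can produce a list of testers in time $O^*(2^{\delta N})$ such that:*

1. *in each tester, $|X|\le N+D$ and $|C|+|\mathcal B|\le\delta N+D$, all degrees and block sizes are at most $D$, and no threshold exceeds the degree of its vertex;*
2. *if $\varphi$ is satisfiable, some tester is passed by a set $P$ with $|P\cap B|=\kappa_B$ for all $B$;*
3. *if some tester is passed by a set $P$ with $|P|\le\kappa$, then $\varphi$ is satisfiable.*

*Proof.* Apply Lemma 3.1 with $\beta=\delta/2$, discard the formulas that contain an empty clause, and treat each of the others separately. We identify an assignment with its set $P$ of true variables.

*Constraints.* The formula has at most $\omega N$ clauses. Group them into $M\le\beta N+1$ *constraints*, each a conjunction of at most $\lceil\omega/\beta\rceil$ clauses. Constraint $i$ involves distinct variables $v_{i,0},\dots,v_{i,r_i-1}$, where $r_i\le r:=k\lceil\omega/\beta\rceil$. Put $T=2^r-1$ and define the *code*
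$$y_i(P)=\sum_{j\,:\,v_{i,j}\in P}2^j\in[\![0,T]\!].$$
There is a set $Y_i\subseteq[\![0,T]\!]$ such that $P$ satisfies constraint $i$ if and only if $y_i(P)\in Y_i$. The *weight* of a variable $v$ is $w(v)=\sum_{(i,j):v_{i,j}=v}2^j\le\omega2^r$. Thus
$$\sum_i y_i(P)=\sum_{v\in P}w(v).\tag{3.1}$$

*Blocks, cells and batches.* Let $q=2^{r-1}$, and let $p\ge2$ be a constant chosen at the end. Greedily color the variables with $\omega r$ colors so that the variables of each constraint have distinct colors. Add dummy variables of weight 0 until the size of each color class is a multiple of $p^q$. Let $X$ be the resulting set of variables, and cut each color class into blocks of size $p^q$.

Identify each block with the grid $[\![1,p]\!]^q$. It has $q$ partitions into axis-parallel *lines*, one for each direction. It has one more partition, into *weight classes*, on which $w$ is constant. Lines and weight classes are called *cells*. Finally, split the constraints having the same set $Y_i$ into as few *batches* of size at most $p$ as possible. We write $Y_K$ for the common set of batch $K$.

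*Profiles.* A *profile* assigns a number $\kappa_\lambda\in[\![0,|\lambda|]\!]$ to each cell $\lambda$, and a number $\eta_K(y)\in[\![0,p]\!]$ to each batch $K$ and each $y\in[\![0,T]\!]$, subject to three conditions.

- (a) In each block $B$, the numbers $\kappa_\lambda$ have the same sum over each of the $q+1$ partitions. This sum is the quota $\kappa_B$.
- (b) For each batch, $\sum_y\eta_K(y)=|K|$, and $\eta_K(y)=0$ for $y\notin Y_K$.
- (c) We have $\sum_\lambda w(\lambda)\kappa_\lambda=\sum_K\sum_y y\,\eta_K(y)$, where $\lambda$ ranges over the weight classes and $w(\lambda)$ is the common weight in $\lambda$.

A satisfying assignment $P$ defines a profile by $\kappa_\lambda=|P\cap\lambda|$ and $\eta_K(y)=|\{i\in K:y_i(P)=y\}|$. Condition (c) then follows from (3.1).

*The tester of a profile.* The set $C$ has three kinds of vertices.

- Each cell $\lambda$ has a *guard*, adjacent to all of $\lambda$, with threshold $\kappa_\lambda$.
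- Each constraint $i$ has a *reader* $a_i$. For each $j<r_i$, take the lines through $v_{i,j}$ in the first $2^j$ directions, and join $a_i$ to all their vertices except $v_{i,j}$. The threshold $t(a_i)$ is the sum of $\kappa_\lambda$ over all the lines taken.
- Each batch $K$ has *clock vertices* $z_{K,1},\dots,z_{K,T}$, each adjacent to all readers of $K$, with $t(z_{K,j})=\sum_{y<j}\eta_K(y)$.

The variables of a constraint lie in different blocks, and two lines through $v_{i,j}$ meet only there. The punctured lines joined to $a_i$ are therefore pairwise disjoint. Hence, if $|P\cap\lambda|=\kappa_\lambda$ for every cell,
$$\deg(a_i,P)=t(a_i)-y_i(P).\tag{3.2}$$
In that case, $a_i$ meets its threshold exactly when at least $y_i(P)$ clock vertices of its batch precede it. We discard the testers in which a threshold exceeds the degree of its vertex, since no set passes them.

*Proof of 2.* Take a satisfying assignment $P$ and its profile. Place the guards first. Then, for each batch $K$, place the readers with code 0, then $z_{K,1}$, then the readers with code 1, then $z_{K,2}$, and so on. All thresholds are met, by (3.2) and the definition of $\eta_K$.

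*Proof of 3.* Suppose that $P$ passes and $|P|\le\kappa$. The guards give $|P\cap\lambda|\ge\kappa_\lambda$ for every cell. Summing over any one of the $q+1$ partitions of $X$ and using (a) shows that all these inequalities are equalities. So (3.2) applies.

Fix a batch $K$ and $j\in[\![1,T]\!]$. Let $z$ be the earliest of $z_{K,j},\dots,z_{K,T}$ in the order of $C$. At most $j-1$ clock vertices of $K$ precede $z$, so every reader of $K$ that precedes $z$ has code less than $j$. There are at least $t(z)\ge t(z_{K,j})$ such readers. By (b),
$$|\{i\in K:y_i(P)\ge j\}|\le\sum_{y\ge j}\eta_K(y).\tag{3.3}$$

Sum (3.3) over all $K$ and $j$. The left-hand sides add up to $\sum_i y_i(P)$, which by (3.1) is the left-hand side of (c). The right-hand sides add up to the right-hand side of (c). Thus every inequality (3.3) is an equality, and the codes in each batch $K$ have histogram $\eta_K$. By (b), they all belong to $Y_K$, so $P$ satisfies the formula.

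*Sizes and running time.* The number of cells is at most $(q+\omega2^r+1)|X|/p$, and the number of batches is at most $M/p+2^{T+1}$. Every entry of a profile is at most $p^q$. Since $q$, $\omega$, $r$ and $T$ do not depend on $p$, and $(\log p)/p\to0$, we can fix $p$ so that:

- the profiles can be enumerated in time $O^*(2^{\beta N})$;
- there are at most $\beta N+O(1)$ guards, clock vertices and blocks in total.

Adding the $M$ readers gives $|C|+|\mathcal B|\le\delta N+O(1)$. Also, $|X|\le N+\omega rp^q$.

A variable is adjacent to $q+1$ guards and at most $\omega p^q$ readers. Guards, readers and clock vertices have degree at most $p^q$, $Tp$ and $p$, respectively. This proves 1. The total time over all sparse formulas is $O^*(2^{2\beta N})$. □

### 3.3. From testers to referenced orders

In an ordinary graph, one could select vertices of $C$, and unselected variables could serve as references for $C$. Cliques prevent the former, and one extra vertex per block prevents the latter.

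**Proposition 3.2.** *From a tester of Proposition 3.1, one can build in polynomial time a graph $G_1$ with $|X|+|C|+|\mathcal B|$ vertices, whose degrees and thresholds are at most $(D+1)^2$, with the following property. Its target sets of size at most $\kappa$ are exactly the sets $P\subseteq X$ that pass the tester and satisfy $|P\cap B|=\kappa_B$ for all $B$.*

*Proof.* For each block $B$, let $C_B$ be the set of vertices of $C$ with a neighbor in $B$. Turn $B$ into a clique and add a *lock* $\ell_B$ adjacent to $B\cup C_B$. Keep the thresholds of $C$ and, with neighborhoods taken in $G_1$, set
$$t(\ell_B)=\kappa_B+|C_B|,\qquad t(v)=\kappa_B+|\mathcal N(v)\setminus B|\quad(v\in B).$$
The bounds on degrees and thresholds follow from $|C_B|\le D^2$.

Suppose that $P$ passes and meets every quota exactly. Order $P$, then $C$ in a passing order, then the locks, and then $X\setminus P$. This shows that $P$ is a target set.

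Conversely, let $P$ be a target set with $|P|\le\kappa$, and fix a corresponding order. If $B\not\subseteq P$, the first vertex $v$ of $B\setminus P$ has at most $|P\cap B|+|\mathcal N(v)\setminus B|$ references. Hence $|P\cap B|\ge\kappa_B$, which also holds when $B\subseteq P$. It follows that $P\subseteq X$ and that $|P\cap B|=\kappa_B$ for all $B$.

This equality forces $v$ to follow all its neighbors outside $B$, including $\ell_B$. So $\ell_B$ precedes $B\setminus P$ and has exactly $\kappa_B$ references in $B$. It must therefore follow all of $C_B$. Consequently, the references of the vertices of $C$ lie in $P\cup C$, and $P$ passes the tester. □

**Theorem 3.1.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is $g$ such that none of the following problems can be solved in time $O^*(2^{(1-\varepsilon)n})$:*

1. *finding a smallest target set in a graph whose degrees and thresholds are at most $g$;*
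2. *MIN REVORDER with a single initial set, for any fixed $L\ge0$ and $U\ge L+g$;*
3. *MIN REVORDER with all $(L+1)$-cliques as initial sets, for any fixed $L\ge0$ and $U\ge\max\{L+g,\,2L+2\}$.*

The third item follows the convention for initial sets in the experiments of [12].

*Proof.* Let $k$ be given by SETH for $\varepsilon/2$. Apply Proposition 3.1 with $\delta=\varepsilon/6$, and put $g=(D+1)^2$. By Propositions 3.1 and 3.2, a $k$-CNF formula is satisfiable if and only if one of $O^*(2^{\delta N})$ graphs $G_1$ has a target set of size at most its $\kappa$. Each graph has at most $(1+\delta)N+O(1)$ vertices. An algorithm for item 1 would thus decide satisfiability in time
$$O^*\big(2^{\delta N+(1-\varepsilon)(1+\delta)N}\big)=O^*\big(2^{(1-\varepsilon/2)N}\big),$$
a contradiction. The other two items follow by adding a constant number of vertices, much as in [2, Lemma 2].

For item 2, add an initial set $S$ of $U$ new vertices, and join each vertex $v$ of $G_1$ to $U-t(v)\ge L$ of them. Every order starting with $S$ is referenced. A vertex $v$ is fully-referenced exactly when it has at least $t(v)$ references in $G_1$. Hence a target set $P$ gives an order of cost at most $|P|$. Conversely, the partially-referenced vertices of an order form a target set, since moving them to the front takes no reference from the other vertices. The two optimal values are equal.

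For item 3, add to this graph vertices $u_1,\dots,u_m$, where $m=U^2$, and join $u_i$ to $u_j$ when $0<|i-j|\le L$. Join each vertex of $S$ to $U$ of these vertices, using each $u_i$ once. Given a target set of size at most $\kappa$, start with $u_1,\dots,u_m$, continue with $S$, and finish as above. The cost is at most $m-(L+1)+\kappa$.

Conversely, in a referenced order of at most this cost, at most $m+\kappa$ vertices are initial or partially-referenced. These include every $u_i$, whose degree is at most $2L+1<U$. Thus at most $\kappa$ of them lie in $G_1$, and they form a target set. □

### 3.4. Induced degenerate subgraphs

The same testers apply to degeneracy, with a different system of locks.

**Theorem 3.2.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is $d_0$ such that, for any fixed $d\ge d_0$, a maximum induced $d$-degenerate subgraph cannot be found in time $O^*(2^{(1-\varepsilon)n})$.*

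*Proof.* Take $k$, $\delta$ and $D$ as in the previous proof, and let $d\ge\max\{3D+2,\ D+(D+3)/\delta\}$. Given a tester, gather its blocks greedily into groups so that the sum of $|B|-\kappa_B$ is at most $d-1$ in each group, and at least $d-D$ in each group but the last.

For each group, form a clique $Q$ of size $d+1+\kappa_Q$ from its variables and new vertices, where $\kappa_Q$ is the sum of its quotas. This takes at least 2 new vertices, and at most $D+1$ except in the last group. Let $C_Q$ be the set of vertices of $C$ with a neighbor in $Q$. Add one more clique $Q_0$ of $d+1$ new vertices, with $\kappa_{Q_0}=0$ and $C_{Q_0}=C$.

In each clique $Q$, including $Q_0$, choose two new vertices $x\ne x'$. Add two locks, adjacent to $C_Q\cup(Q\setminus\{x\})$ and $C_Q\cup(Q\setminus\{x'\})$ respectively. Each $c\in C$ now has degree between $t(c)$ and $3D+2$. Join it to vertices of $Q_0$ until its degree is $d+t(c)$. The resulting graph $G_2$ has at most $(1+2\delta)N+O(1)$ vertices.

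Suppose that $P$ passes and meets every quota exactly. In $G_2-P$, we can remove $C$ in a passing order. Each lock then has $d$ neighbors and can be removed. Disjoint $(d+1)$-cliques remain, so $G_2-P$ is $d$-degenerate.

Conversely, suppose that $G_2-P$ is $d$-degenerate and $|P|\le\kappa$. Since $G_2-P$ has no $(d+2)$-clique, $P$ consists of exactly $\kappa_Q$ vertices of each $Q$. In a removal order, consider the first vertex among $Q\setminus P$ and the two locks of $Q$. It is a lock, because each vertex of $Q\setminus P$ has $d$ neighbors in $Q\setminus P$ and is adjacent to a lock. This lock has at least $d$ neighbors in $Q\setminus P$, so all of $C_Q$ was removed before it.

Each $c\in C$ is therefore removed before its neighbors outside $C\cup P$. As its degree is $d+t(c)$, at least $t(c)$ of its neighbors are in $P$ or earlier in $C$. Its neighbors in $P$ lie in $X$, since $P\cap Q_0=\emptyset$. So $P\cap X$ passes the tester.

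By Proposition 3.1, an algorithm with the stated running time would decide satisfiability in time $O^*(2^{(1-\varepsilon+3\delta)N})=O^*(2^{(1-\varepsilon/2)N})$, a contradiction. □

## 4. An enumeration scheme for bounded gaps

We now show that the lower bound needs the gap to grow. Section 4.2 either lists the relevant prefixes quickly or finds a small set of vertices whose removal leaves a graph of bounded degree. Section 4.3 handles the second outcome by an exchange argument. Section 4.4 computes an optimal order from the listed prefixes.

### 4.1. Preliminary definitions

Fix $g\ge1$ and assume that $U-L\le g$. We treat each $S\in\mathcal S$ separately. Delete $S$, and give each remaining vertex the bounds $L_v=L-\deg(v,S)$ and $U_v=U-\deg(v,S)$. From now on, $G$, $V$ and $n$ refer to the remaining graph, and referenced orders and their costs are defined with these bounds. We only use
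$$L_v\le U_v\le L_v+g.$$

**Definition 4.1** (States). A *prefix* of an order is the set of its first $i$ vertices, for some $i\ge0$. A vertex $v\notin A$ is a *full candidate* for $A$ if $\deg(v,A)\ge U_v$, and $A$ is *closed* if it has no full candidate. A *state* is a closed prefix of a referenced order.

Every state $A$ satisfies
$$v\in A\implies\deg(v,A)\ge L_v,\qquad v\notin A\implies\deg(v,A)<U_v\le L_v+g.\tag{4.1}$$

**Definition 4.2** (Representative families). A family $\mathcal F$ of vertex sets is *representative* if the following holds. For every referenced order $\sigma$ and every closed prefix $A$ of $\sigma$, some referenced order of cost at most $\Delta(\sigma)$ has its prefix of size $|A|$ in $\mathcal F$.

In particular, a family that contains all states is representative.

### 4.2. Search for a small set of hubs

Algorithm 1 guesses a state. The set $F$ holds the undecided vertices, $P$ those put in the state, and $Z$ those decided by a two-way branching. Branching on a vertex together with a constant number of neighbors is also the first step in [2].

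```
function explore(P, F, Z):
    if |Z| = m then stop the whole search and return Z;
    if no v ∈ F has deg(v, P) ≥ L_v then
        output P;
    else
        choose v ∈ F with deg(v, P) ≥ L_v;
        if deg(v, F) ≥ g then
            T ← a set of g neighbors of v in F;
            for T' ⊆ T ∪ {v} with T' ≠ T do
                explore(P ∪ T', F \ (T ∪ {v}), Z);
        else
            explore(P ∪ {v}, F \ {v}, Z ∪ {v});
            explore(P, F \ {v}, Z ∪ {v});
```
**Algorithm 1:** Enumeration of states, with a limit $m$ on two-way branchings.

**Proposition 4.1.** *For every $\delta\in(0,1)$ there is $\gamma>0$, depending only on $g$ and $\delta$, such that in time $O^*(2^{(1-\gamma)n})$ one can either list a family containing all states, or find a set $H$ with $|H|\le\delta n$ such that $G-H$ has maximum degree less than $g$.*

*Proof.* Put $\alpha=\delta/(g+2)$ and $m=n-\lfloor\alpha n\rfloor$, and run `explore`$(\emptyset,V,\emptyset)$.

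To bound the search tree, regard the calls with $|Z|=m$ as leaves, and let $\rho=(2^{g+1}-1)^{1/(g+1)}\in(1,2)$. Walk down the tree, choosing each child uniformly at random. A leaf with $|Z|=j\le m$ is reached with probability at least $2^{-j}\rho^{-(n-j)}\ge2^{-m}\rho^{-(n-m)}$. There are thus at most $2^n(\rho/2)^{\lfloor\alpha n\rfloor}$ leaves.

Suppose that the search is not stopped, and let $A$ be a state. Follow the calls with $P=A\setminus F$. The omitted branch $T'=T$ is never needed, since it would give $v\notin A$ and $\deg(v,A)\ge L_v+g$. If $A\cap F\ne\emptyset$, take a referenced order with prefix $A$. The earliest vertex $v$ of $A\cap F$ has all its references in $P$, so $\deg(v,P)\ge L_v$. Hence this sequence of calls ends by outputting $A$.

Suppose now that the search returns $Z$. Each vertex of $Z$ has fewer than $g$ neighbors added to $Z$ after it, so $G[Z]$ has at most $gn$ edges. Take a maximal family of vertex-disjoint stars with $g$ leaves in $G[Z]$, not necessarily induced. If it has at most $\alpha n$ stars, let $H$ consist of their vertices and $V\setminus Z$. This set has the required properties.

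Otherwise, form a graph on the stars, joining two of them when an edge of $G$ does. It has more than $\alpha n$ vertices and average degree at most $2g/\alpha$. The minimum-degree greedy algorithm finds an independent set of at least $\alpha n/(1+2g/\alpha)\ge\alpha^2n/(3g)$ stars.

Enumerate the part $A_0$ of a state $A$ that lies outside these selected stars. For a selected star with center $v$ and leaf set $T$, (4.1) excludes one value of $A\cap(T\cup\{v\})$. The excluded value is $\{v\}$ if $\deg(v,A_0)<L_v$, and $T$ otherwise. We can therefore list a family that contains all states and has at most $2^n(1-2^{-g-1})^{\alpha^2n/(3g)}$ members. □

### 4.3. Exchanges around the hubs

We call the vertices of $H$ *hubs*. Their $|H|!$ orders are too many to enumerate. The next lemma extends the classical fact that an acyclic orientation is determined by its in-degrees.

**Lemma 4.1.** *Let $N_1,\dots,N_s$ be nonempty subsets of a set $H$ of size $h$. For an order $\pi$ of $H$, let $\phi_\pi(i)$ be the first element of $N_i$. In time $O^*\big(\binom{s+h}{h}\big)$, one can list at most $\binom{s+h}{h}$ maps that include every $\phi_\pi$.*

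*Proof.* Let the *load* of $a\in H$ be $|\phi_\pi^{-1}(a)|$. There are at most $\binom{s+h}{h}$ load vectors, so it suffices to recover $\phi_\pi$ from its loads in polynomial time.

Some element $a$ has load equal to the number of sets containing it, since the first element of $\pi$ does. For any such $a$, all sets containing $a$ are mapped to $a$. Remove $a$ and these sets. The other loads and first elements are unchanged, so we can repeat. □

We use the lemma to replace a state by an equivalent prefix. Exchange arguments of this kind were used for scheduling in [5], and a table indexed by reference counts on a small vertex set appears in [2].

**Proposition 4.2.** *There are $\delta,\gamma>0$, depending only on $g$, with the following property. Given $H$ with $|H|\le\delta n$ such that $G-H$ has maximum degree less than $g$, one can list a representative family in time $O^*(2^{(1-\gamma)n})$.*

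*Proof.* We will choose $\delta\le1/2$ at the end. Put $W=V\setminus H$ and $h=|H|$. A ball of radius $j$ in $G[W]$ has at most $g^j$ vertices. Greedily choose $I\subseteq W$ with pairwise distances at least 5 in $G[W]$ and $|I|\ge n/(2g^4)$. For $v\in I$, let $B_v$ and $B_v^+$ be its balls of radius 1 and 2 in $G[W]$. The sets $B_v^+$ are pairwise disjoint.

Let $\sigma$ be a referenced order with a closed prefix $A$, and put $A_H=A\cap H$. The algorithm will enumerate some partial information about $(\sigma,A)$ and compute a suitable prefix from it.

*Step 1: sketches.* Call $v\in I$ *flexible* if every $u\in B_v$ satisfies
$$L_u\le\deg(u,A_H)\quad\text{and}\quad\deg(u,A_H\cup W)<U_u.\tag{4.2}$$
Let $J$ be the set of flexible $v$ for which $A\cap B_v^+$ is $B_v$ or $B_v\setminus\{v\}$. The *sketch* of $A$ is the pair $(J,A\setminus J)$.

To enumerate sketches, first choose $A\setminus\bigcup_{v\in I}B_v^+$. This determines $A_H$, and hence the flexible vertices. Each $v\in I$ then has at most $2^{|B_v^+|}-1$ options:

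- If $v$ is flexible, two values of $A\cap B_v^+$ are merged into the single option $v\in J$.
- Otherwise, some $u\in B_v$ violates (4.2), and all its neighbors in $W$ lie in $B_v^+$. By (4.1), the value $\{u\}$ is impossible if the first inequality fails, and $B_v^+\setminus\{u\}$ is impossible if the second fails.

All sketches thus belong to an explicit list of size at most
$$2^n\big(1-2^{-g^2}\big)^{n/(2g^4)}=2^{(1-2\gamma)n},$$
where this equation defines $\gamma>0$.

*Step 2: views.* Insert a marker $*$ in $\sigma$ just after $A$. For $v\in J\setminus A$, all neighbors of $v$ outside $A$ are hubs. If more than $g$ of them precede $v$, move $v$ just after the $g$-th one. By (4.2), it keeps at least $L_v+g\ge U_v$ references, and no other vertex loses a reference. We may therefore assume that each $v\in J$ has at most $g$ references outside $A$.

For $v\in J$ and $u\in B_v$, let $R_u^-$ be the last $g$ neighbors of $u$ in $A_H$. Let $R_v^+$ be the first $g$ neighbors of $v$ in $H\setminus A$. In both cases, take all of them if there are fewer than $g$. The *view* of $v$ is the set
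$$R_v=R_v^+\cup\bigcup_{u\in B_v}R_u^-,$$
ordered as in $\sigma$. It has at most $2g^2$ elements.

Given the sketch, all views can be determined in at most $4g^2$ rounds of questions. In one round, each $v\in J$ asks for the first element of at most one known set of hubs, or each asks for the last element. Indeed, $g^2$ rounds find the sets $R_u^-$, another $g$ find the sets $R_v^+$, and $2g^2$ more sort the sets $R_v$. Put
$$\Theta=\binom{4g^2n+h+2}{h+2}.$$
By Lemma 4.1, applied to the order of the hubs or its reverse, each round has at most $\Theta$ outcomes. We can thus list at most $\Theta^{4g^2}$ systems of views that include the true one.

*Step 3: rearrangements.* An *arrangement* of $v\in J$ is an order of $B_v\cup R_v\cup\{*\}$ such that:

- it extends the view, with $*$ after $R_v\cap A_H$ and before $R_v\setminus A_H$;
- all of $B_v\setminus\{v\}$ precedes $*$;
- every $u\in B_v$ has $r(u)\ge L_u$, where $r(u)$ is $\deg(u,A_H\setminus R_v)$ plus the number of neighbors of $u$ that precede it in the arrangement.

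The arrangements of $v$ can be computed from the sketch and the view. Their number is bounded by a function of $g$.

Given one arrangement for each $v\in J$, build an order $\tau$ as follows. Delete $Y=\bigcup_{v\in J}B_v$ from $\sigma$, keeping the marker. Reinsert each $u\in B_v$ in the slot just after the last element of $R_v\cup\{*\}$ that precedes it in its arrangement, or in the initial slot if there is none. Within a slot, respect each arrangement. Then $\tau$ induces all the chosen arrangements.

We claim that the following holds in both $\sigma$ and $\tau$.

> (★) If $v\in J$, $u\in B_v$, and $a\notin B_v\cup R_v$ is a neighbor of $u$, then $a$ precedes $u$ if and only if $a\in A_H$.

There are three cases.

- Let $a\in W$. Then $u\ne v$ and $a\in B_v^+\setminus B_v$, so $a\notin A\cup Y$. Thus $u$ precedes $*$ and $a$ follows it.
- Let $a\in H\setminus A$. The claim is clear if $u$ precedes $*$. Otherwise $u=v$, and $R_v^+$ has $g$ elements, all before $a$. In $\sigma$, the assumption of Step 2 places $v$ before $a$. In $\tau$, the vertex $v$ lies in the slot after $*$ or after an element of $R_v^+$, so it also precedes $a$.
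- Let $a\in A_H$. The claim is clear if $u$ follows $*$, so assume that $u$ precedes $*$. The set $R_u^-$ has $g$ elements, all after $a$. If $u$ preceded $a$, it would precede all of them. Its number of references (for $\sigma$), or $r(u)$ (for $\tau$), would then be at most $\deg(u,A_H\cup W)-g$. By (4.2), this is less than $U_u-g\le L_u$, a contradiction.

By (★), each $u\in Y$ has exactly $r(u)$ references in $\tau$. Likewise, $\sigma$ induces an arrangement of each $v\in J$, in which $r(u)$ is the number of references of $u$ in $\sigma$.

*Step 4: signatures.* The *signature* of a choice of arrangements consists of $h+2$ numbers:

- for each hub $a$, the number of pairs $(v,u)$ such that $a\in R_v$, $u\in B_v\cap\mathcal N(a)$, and $u$ precedes $a$ in the arrangement of $v$;
- the number of $u\in Y$ with $r(u)<U_u$;
- the number of $v\in J$ that precede $*$.

These numbers sum to at most $(2g^2+2)n\le4g^2n$, so there are at most $\Theta$ signatures. The signature is a sum of contributions of the individual $v\in J$. Dynamic programming over $J$ therefore finds one choice of arrangements for each attainable signature, in time $O^*(\Theta)$. For each choice found, we output
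$$(A\setminus J)\cup\{v\in J:v\text{ precedes }*\}.\tag{4.3}$$

Consider the true sketch, the true views, and the choice found for the signature of $\sigma$. In the corresponding order $\tau$, every vertex outside $Y$ has as many references as in $\sigma$, by (★) and the first $h$ entries of the signature. Every $u\in Y$ has at least $L_u$ references, and $Y$ contains as many partially-referenced vertices as in $\sigma$. So $\tau$ is referenced and $\Delta(\tau)=\Delta(\sigma)$. The set (4.3) is a prefix of $\tau$, and its size is $|A|$ by the last entry. Wrong guesses only add sets to the output, which is therefore representative.

The total time is $O^*(2^{(1-2\gamma)n}\Theta^{4g^2+1})$. Since $h\le\delta n$, we have $\Theta=O^*\big((e(4g^2+1)/\delta)^{\delta n}\big)$. As $\gamma$ does not depend on $\delta$, we can choose $\delta$ so that $\Theta^{4g^2+1}=O^*(2^{\gamma n})$. □

### 4.4. Computation of an optimal order

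Only the subsets of size close to $n/2$ are too numerous for the usual dynamic program. A representative family lets us cross these sizes.

**Theorem 4.1.** *For every $g$ there is $\varepsilon>0$ such that MIN REVORDER can be solved deterministically in time $O^*(2^{(1-\varepsilon)n})$ on all instances with $U-L\le g$.*

*Proof.* We may assume that $g\ge1$. Apply Proposition 4.1 with the constant $\delta$ of Proposition 4.2, and apply Proposition 4.2 if a set $H$ is returned. This gives a representative family $\mathcal F$ in time $O^*(2^{(1-\gamma)n})$, for some $\gamma>0$ depending only on $g$.

Consider the directed graph on the subsets of $V$ with an arc from $A$ to $A\cup\{v\}$ whenever $v\notin A$ and $\deg(v,A)\ge L_v$. The arc has length 0 if $v$ is a full candidate, and 1 otherwise. Referenced orders are the paths from $\emptyset$ to $V$, and their costs are the path lengths. Let $f(A)$ be the distance from $\emptyset$ to $A$, and $b(A)$ the distance from $A$ to $V$.

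Let $\Pi(A)$ be obtained from $A$ by adding full candidates until none is left. It is the smallest closed superset of $A$, so it does not depend on the order of the additions.

Write $\mathsf H$ for the binary entropy function. Choose $\theta\in(0,1/4)$ with $\mathsf H(2\theta)\le\gamma/2$, and put $s=\lfloor(1/2-\theta)n\rfloor$. Call a set *small* if its size is at most $s$, *large* if its size is at least $n-s$, and *medium* otherwise. Compute $f$ on all small sets and $b$ on all large sets, in time $O^*(2^{\mathsf H(1/2-\theta)n})$. Then evaluate two kinds of paths.

1. For each medium $A\in\mathcal F$, compute $f(A)+b(A)$. It suffices to run the dynamic program on the subsets of $A$ of size at least $s$, and on its supersets of size at most $n-s$. These differ from $A$ in at most $2\theta n+2$ vertices, so each $A$ takes time $O^*(2^{\gamma n/2})$.
2. For each arc from a small set $A$ to $A\cup\{v\}$ such that $A^+=\Pi(A\cup\{v\})$ is large, compute $f(A)+b(A^+)$ plus the length of the arc.

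Return a path achieving the least value, or report infeasibility if no value is finite. The running time has the required form, and every finite value is the cost of a referenced order.

If the instance is feasible, some optimal order $\sigma$ places a full candidate whenever one exists, as observed in [12, Section 4.3]. Indeed, moving a full candidate forward to the current position leaves it fully-referenced and takes no reference from another vertex.

If $\sigma$ has a medium closed prefix, then a path of the first kind is optimal, because $\mathcal F$ is representative. Otherwise, let $A$ be the last small prefix of $\sigma$ that is closed or empty, and let $v$ be the next vertex. The next closed prefix of $\sigma$ is $\Pi(A\cup\{v\})$. It is neither small nor medium, so a path of the second kind is optimal. □

## 5. Conclusions

Under SETH, no pruning rule, formulation or other exact method lowers the base 2 for MIN REVORDER uniformly over all gaps, even when $L$ is fixed. When the gap is bounded, the base can be lowered independently of $L$. This gives a worst-case counterpart to the influence of $U-L$ observed in [12].

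Both results are asymptotic. The lower bound gives no information on the gaps 1, 2 and 3 used in the experiments of [12]. The algorithm uses exponential space and its saving is very small, so it is not meant to compete with branch-and-bound in practice. Two questions remain open: the best base for MIN DOUBLE, and the rate at which the best base approaches 2 as the gap grows.
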